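# On the minimal order of Bessel–Legendre LMI conditions for triangular and nearly critical time-delay systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stable linear system with one constant delay, the linear matrix inequalities (LMI) built on the Bessel–Legendre inequality are known to be feasible at a large enough order. Only upper estimates of this order have been available. This paper studies the smallest feasible order. A three-term recurrence, run at the crossing frequencies of the system, defines an integer $N_c$ that bounds this order from below for every system. We prove that the minimal order *equals* $N_c$ in two situations: when the two system matrices are triangular in a common real basis, and near any point of the stability boundary with a single simple pair of imaginary roots that satisfies an explicit inequality. If the inequality fails but the pair crosses the axis transversally as the delay varies, the minimal order is at most $N_c+3$ nearby. We also find there, with its constant, the asymptotic threshold on the decay rate that separates feasibility from infeasibility.

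*Key words:* Time-delay systems; Stability analysis; LMI; Legendre polynomials; Conservatism; Spherical Bessel functions.

## 1 Introduction

The stability of a time-delay system is often certified by a Lyapunov–Krasovskii functional whose parameters solve an LMI [11]. Seuret and Gouaisbaut [18,19] obtained a hierarchy of such LMI by projecting the state onto the first $n$ Legendre polynomials. Bajodek, Seuret and Gouaisbaut [4] then proved that a stable system satisfies these conditions at some order $N^\ast$, and estimated $N^\ast$. Their estimate reaches $10^8$ on a scalar example that is certified at order one, and they left better estimates as an open direction.

Small orders have since been obtained for a different test, the positivity of a matrix built from the delay Lyapunov matrix [9], by using the supergeometric convergence of Legendre series [3,15]. These are again upper estimates, and they do not concern the LMI. On the frequency side, Zhang, Knospe and Tsiotras interpreted early LMI conditions as robustness tests [20] and bounded the conservatism of a Padé-based test [21]. The Bessel inequality was used for robust analysis in [10]. Legendre models are related to Padé approximants and Bessel polynomials in [2,16,17], where the three-term structure used below also appears. In [8, Section 4.1], a sinusoid serves to show that a low-order condition fails on an example, and our lower bound rests on the same idea. To our knowledge, no earlier work identifies the order at which the hierarchy first becomes feasible.

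We therefore address two questions.

- What is the smallest order $N_{\min}$ that certifies a given stable system?
- How close to the stability boundary does the LMI of order $n$ reach?

The estimate $N_{\min}\le N^\ast$ of [4] is replaced by the identity $N_{\min}=N_c$, for real triangular systems (Theorem 2) and for systems of any structure near a *regular* boundary point (Theorem 3). Theorem 3 also treats the other boundary points with one simple transversal pair of imaginary roots. The identity is not claimed for all systems, and the neighbourhoods in Theorem 3 are not quantified.

Section 2 recalls the LMI and proves the lower bound. Section 3 deals with triangular systems and Section 4 with the stability boundary. Section 5 gives examples. The longer proofs are in the appendices.

*Notations:* $M^\top$ and $M^*$ are the transpose and the conjugate transpose, and $|z|_R^2=z^*Rz$. The matrices $P,Q,R,S$ are real symmetric. Real quadratic forms are extended to complex vectors as Hermitian forms, and their arguments are written in brackets. The spherical Bessel functions are $j_k$ and $y_k$. Finally, $(2k-1)!!=1\cdot3\cdots(2k-1)$ and $(-1)!!=1$.

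## 2 Sufficient LMI conditions and a lower bound on their order

### 2.1 System data

Consider
$$\dot x(t)=Ax(t)+A_dx(t-h),\qquad A_d=BC,\tag{1}$$
where $h>0$, $A\in\mathbb R^{n_x\times n_x}$, and $B,C^\top\in\mathbb R^{n_x\times n_z}$ have full column rank. We write $\Sigma=(A,B,C,h)$, and neighbourhoods refer to such quadruples of fixed dimensions. The *roots* of $\Sigma$ are the zeros of $\det\Delta$, where $\Delta(s)=sI-A-A_de^{-sh}$. The system is globally exponentially stable (GES) if and only if all its roots have negative real part [12].

For $\nu>0$ and $\phi\in\mathbb R$, let
$$r_{-1}=\cos\phi,\quad r_0=\sin\phi,\quad r_{k+1}=\frac{2k+1}{\nu}r_k-r_{k-1},\qquad \Theta_n(\nu,\phi)=\frac1{\nu^2}\sum_{k=0}^{n-1}(2k+1)r_k^2.\tag{2}$$

**Definition 1.** A *crossing* is a pair $(\omega,\phi)$, with $\omega>0$ and $\phi$ real, such that $\det(i\omega I-A-A_de^{-2i\phi})=0$. It *passes the test of order $n$* if $\Theta_n(\omega h/2,\phi)>1$. The *crossing order* $N_c$ is the least $n\ge1$ at which all crossings pass the test.

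Crossings do not depend on $h$. They are the usual data in the computation of delay margins, and can be found from an eigenvalue problem [6].

### 2.2 Sufficient LMI conditions

Let $z=Cx$, $\zeta=(\zeta_0,\dots,\zeta_{n-1})$ with $\zeta_k\in\mathbb R^{n_z}$, and $\xi=(x,\zeta)$. Denote by $\dot\xi=\mathbf A_n\xi+\mathbf B_nw$ the system
$$\dot x=Ax+Bw,\qquad \dot\zeta_k=d_k:=z-(-1)^kw-\frac2h\sum_{0\le j<k,\ j+k\text{ odd}}(2j+1)\zeta_j .\tag{3}$$
Along solutions of (1), it is satisfied by $w(t)=z(t-h)$ and the moments $\zeta_k(t)=\int_{-h}^0l_k(\frac{\theta+h}h)z(t+\theta)\,d\theta$. Here $l_k$ is the Legendre polynomial on $[0,1]$ with $l_k(1)=1$. Put
$$\|\zeta\|_R^2=\frac1h\sum_{k=0}^{n-1}(2k+1)|\zeta_k|_R^2,\qquad \Pi[\xi,w]=h|z|_R^2-\|\zeta\|_R^2+|z|_S^2-|w|_S^2,$$
and $\|\zeta\|=\|\zeta\|_I$. We say that LMI$(n)$ is *feasible* if there are $P$, $R\succ0$ and $S\succ0$ such that, for all nonzero arguments,
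$$\Phi_n^+[\xi]:=\xi^\top P\xi+\|\zeta\|_S^2>0,\tag{4a}$$
$$\Phi_n^-[\xi,w]:=2\xi^\top P(\mathbf A_n\xi+\mathbf B_nw)+\Pi[\xi,w]<0.\tag{4b}$$
These are the conditions of [4, Theorem 2], written as quadratic forms.

**Theorem 1** ([18,19], [4])**.** *If LMI$(n)$ is feasible, then (1) is GES and LMI$(n+1)$ is feasible. If (1) is GES, then LMI$(n)$ is feasible for some $n$.*

The least such $n\ge1$ is denoted by $N_{\min}$.

Feasibility is invariant under real changes of coordinates in $x$ and $z$. It is also invariant under the time scaling $\Sigma\mapsto(\frac h2A,\frac h2B,C,2)$: multiply $\zeta$ and the form $\xi^\top P\xi$ by $2/h$, and $R$ by $h/2$. This scaling preserves $N_c$. **All proofs and lemmas therefore use $h=2$.** Defining $d_k$ by (3) for $-1\le k\le n$, we then have
$$d_{-1}=z+w,\qquad d_0=z-w,\qquad d_{k-1}-d_{k+1}=(2k+1)\zeta_k\quad(0\le k<n).\tag{5}$$

### 2.3 Frequency form and lower bound

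A *mode of frequency $\omega$* of a system $\dot\xi=F_1\xi+F_2w$ is a nonzero complex vector $(\xi,w)$ with $i\omega\xi=F_1\xi+F_2w$. We use the strict Kalman–Yakubovich–Popov lemma, which requires no controllability.

**Lemma 1** ([5,14])**.** *Let $F_1,F_2$ be real matrices and $\mathcal F$ a real quadratic form. There exists $P$ making $2\xi^\top P(F_1\xi+F_2w)+\mathcal F[\xi,w]$ negative definite if and only if $\mathcal F[0,w]<0$ for $w\neq0$ and $\mathcal F<0$ on all modes of frequency $\omega\ge0$.*

Define the following functions of $\omega$:
$$\alpha_n=1-\sum_{k<n}(2k+1)j_k^2,\qquad \beta_n=-\sum_{k<n}(2k+1)j_ky_k,\qquad \gamma_n=\sum_{k<n}(2k+1)y_k^2-1,$$
where the sums start at $k=0$.

**Lemma 2.** *For a mode of (3) of frequency $\omega>0$, define $p,q\in\mathbb C^{n_z}$ by*
$$z=e^{i\omega}(p+iq),\qquad w=e^{-i\omega}(p-iq).\tag{6}$$
*Then*
$$\zeta_k=2i^k\big(j_k(\omega)p-y_k(\omega)q\big),\tag{7}$$
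$$\tfrac12\Pi=\alpha_n|p|_R^2-2\beta_n\operatorname{Re}p^*Rq-\gamma_n|q|_R^2-2\operatorname{Im}p^*(R+S)q.\tag{8}$$

*Proof.* On a mode, $d_k=i\omega\zeta_k$ for $0\le k<n$. By (5), the sequence $i^{-k}d_k$ obeys the recurrence (2) with $\nu=\omega$, as do $j_k$ and $y_k$. By (6) and Appendix A, it equals $2i\omega(j_kp-y_kq)$ for $k=-1,0$. This proves (7). For any weight $R$, the quantities $|z|_R^2$ and $|w|_R^2$ equal $|p|_R^2+|q|_R^2\mp2\operatorname{Im}p^*Rq$. Substitution gives (8). $\square$

The vector $q$ measures the departure from the true delay relation $w=e^{-2i\omega}z$. Comparing initial values in the same way gives
$$r_k=\nu\big(j_k(\nu)\cos(\phi-\nu)-y_k(\nu)\sin(\phi-\nu)\big).\tag{9}$$
Hence, if $\sigma=\tan(\phi-\omega)$ is finite, the crossing $(\omega,\phi)$ passes the test of order $n$ if and only if
$$\chi:=\gamma_n(\omega)\sigma^2+2\beta_n(\omega)\sigma-\alpha_n(\omega)>0.\tag{10}$$

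**Proposition 1.** *Every GES system satisfies $N_{\min}\ge N_c$.*

*Proof.* A crossing yields a mode with $w=e^{-2i\phi}z$, for which $(p,q)=(\cos(\phi-\omega),\sin(\phi-\omega))e^{-i\phi}z$. On a mode, the term of (4b) containing $P$ vanishes. By (7) and (9), $\Phi_n^-=2(1-\Theta_n)|z|_R^2$ there. So (4b) forces $\Theta_n>1$. $\square$

## 3 Necessity of the LMI conditions: Minimal order for triangular systems

The core of this section is the scalar equation $\dot x=ax+bx(t-2)$, with $C=1$ and $B=b$. The value $b=0$ is allowed here. Put $u=-(a+b)$ and $v=a-b$. By Hayes' theorem [13], the equation is GES if and only if $u>0$ and either $v\le0$, or $v>0$ and
$$\omega_0:=\sqrt{uv}\ <\ \phi:=\arctan\sqrt{u/v}.\tag{11}$$
In the first case there is no crossing. In the second case, $(\omega_0,\phi)$ is the only crossing modulo $\pi$ in $\phi$, and we solve the LMI in three steps.

*Step 1. Construct positive definite forms from the stability condition (11).*

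*Step 2. Prove one dissipation inequality for each term of $\Theta_n$.*

*Step 3. Add these inequalities, and pass to triangular systems.*

In Sections 3.1 and 3.2, (11) holds and $r_k=r_k(\omega_0,\phi)$.

### 3.1 A family of positive definite forms

Let $\zeta_{-1}=(v\zeta_0-2x)/u$. Then (3) gives $\dot\zeta_{-1}=d_{-1}$, and
$$d_{-1}+d_0=2x=v\zeta_0-u\zeta_{-1}.\tag{12}$$
Set $E=d_0+u\zeta_{-1}=v\zeta_0-d_{-1}$. By (5), the following derivative telescopes:
$$\tfrac{d}{dt}\|\zeta\|^2=d_{-1}d_0-d_{n-1}d_n=z^2-w^2-d_{n-1}d_n.\tag{13}$$

**Lemma 3.** *For $0\le k<n$, the form*
$$W_k=\frac u2\zeta_{-1}^2-\frac v2\zeta_0^2+\|\zeta\|^2-\frac{\omega_0^2}2\sum_{j=0}^{k-1}\frac{(\zeta_{j-1}-\zeta_{j+1})^2}{2j+1}$$
*is positive definite in $\xi$. Along (3), $\dot W_k=-E^2-d_{n-1}d_n+\omega_0^2\zeta_{k-1}\zeta_k$.*

The proof is in Appendix B.

### 3.2 One dissipation inequality for each moment

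**Lemma 4.** *For $0\le k<n$ and $\varepsilon>0$, there are $\rho_k>0$ and a positive semidefinite form $U_k[\xi]$ such that, along (3),*
$$\dot U_k\le(1+\varepsilon)\zeta_k^2-\frac{4r_k^2}{\omega_0^2}x^2-\rho_k\omega_0^2\zeta_{k-1}\zeta_k .$$

The proof is in Appendix C.

### 3.3 Minimal order

**Theorem 2.** *Let (1) be GES, with $A$ and $A_d$ upper triangular in a common real basis. Then $N_{\min}=N_c$.*

*Proof.* By Proposition 1, it suffices to solve LMI$(N_c)$.

*Scalar case, $v>0$.* Let $\Theta_n=\Theta_n(\omega_0,\phi)>1$, and choose $\varepsilon>0$ and $R$ with $1+\varepsilon<R<\Theta_n$. Define
$$V=\sum_{k=0}^{n-1}\frac{2k+1}2(U_k+\rho_kW_k),\qquad S=\sum_{k=0}^{n-1}\frac{2k+1}2\rho_k,\qquad \xi^\top P\xi=V-S\|\zeta\|^2.$$
Then $\Phi_n^+=V$ is positive definite. By (13) and Lemmas 3 and 4,
$$\Phi_n^-=\dot V+Sd_{n-1}d_n+R(2x^2-\|\zeta\|^2)\le-(R-1-\varepsilon)\|\zeta\|^2-2(\Theta_n-R)x^2-SE^2 .$$
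The right side is negative definite, because $E=x-w+u\zeta_{-1}$.

*Scalar case, $v\le0$.* Take $n=1$, $\xi^\top P\xi=x^2-2\varepsilon x\zeta_0$, $R=\varepsilon$ and $S=-a>0$. Then
$$\Phi_1^-=\Big(-\frac u2(x+w)^2+\frac v2(x-w)^2\Big)+\varepsilon\Big(2xw-2(ax+bw)\zeta_0-\frac12\zeta_0^2\Big).$$
The first form is negative semidefinite, with kernel $\{w=-x,\ vx=0\}$. On this kernel the second form equals $-2x^2-\zeta_0^2/2$, which is negative definite there. So (4) holds for small $\varepsilon>0$.

*Triangular case.* Let $(e_j)$ be the common basis, and $a_j,b_j$ the diagonal entries of $A,A_d$. Let $\mathcal I$ be the set of $j$ for which $Ce_j$ is not spanned by $Ce_1,\dots,Ce_{j-1}$. Then $(Ce_j)_{j\in\mathcal I}$ is a basis of $\mathbb R^{n_z}$, and $b_j=0$ for $j\notin\mathcal I$. In these bases, the entries $(l,j)$ of $A$, $B$ and $C$ vanish for $l>j$.

Keeping only the entries $(j,j)$ gives a direct sum of GES scalar delay equations, for $j\in\mathcal I$, and of stable equations $\dot x_j=a_jx_j$. This sum has the same crossings as (1). By the scalar cases and Theorem 1, it satisfies LMI$(N_c)$ with block diagonal matrices. Multiplying the basis vectors of index $j$ by $\varepsilon^j$ brings $(A,B,C)$ arbitrarily close to this sum. The inequalities (4) are strict, so they hold for (1) as well. $\square$

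## 4 Necessity of the LMI conditions: Minimal order near the stability boundary

No structure is now imposed on $A$ and $A_d$. The argument has five steps, one in each subsection.

*Step 1. Describe the modes that resonate with the rightmost roots.*

*Step 2. Reduce both inequalities in (4) to an estimate on these modes.*

*Step 3. Find the feasibility threshold from a limit problem.*

*Step 4. In the regular case, choose $R$ and $S$ so that the worst resonant mode is a crossing.*

*Step 5. Deduce the minimal order.*

### 4.1 Critical systems and resonant modes

Let the roots of $\Sigma_0$ have negative real part, except for one simple pair $\pm i\omega_0$ with $\omega_0>0$. Choose right and left null vectors $x_r,x_l$ of $\Delta(i\omega_0)$ with $x_l^*\Delta'(i\omega_0)x_r=1$, and set
$$c=c_1+ic_2=e^{-i\omega_0h}x_l^*A_dx_r,\qquad \kappa=|x_l^*A_d\bar x_r|.\tag{14}$$
The derivative of the root $i\omega_0$ with respect to $h$ is $-i\omega_0c$, whose real part is $\omega_0c_2$. Its derivative with respect to a gain multiplying $A_d$ is $c$.

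**Definition 2.** Such a system is *critical* if $c_2\ne0$. It is *regular* if, in addition,
$$\max(|c|,\kappa)<c_1+|c_2|.\tag{15}$$

If $A_d$ has rank one, then $\kappa=|c|$ and (15) reduces to $c_1>0$: a larger gain destabilizes the system. Define
$$m=\max\big(|c_2|,\ |c|-c_1,\ \kappa-c_1\big),\qquad K=\frac{(m-c_2)^2}{2m},\qquad \tau_n(\nu)=\frac{\nu^{2n-1}}{((2n-3)!!)^2}.\tag{16}$$
In the regular case, $m=|c_2|$ and $K=|c_2|-c_2$.

**Convention for Sections 4.1–4.4.** The system $\Sigma$ runs through a sequence of GES systems with $h=2$ that converges to a critical $\Sigma_0$, and $n\to\infty$ along the sequence. Statements hold from some term on. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are uniform along the sequence.

The root of $\Sigma$ near $i\omega_0$ is $\lambda=-\mu+i\omega_1$, with $\mu>0$. Its normalized null vectors $x_r,x_l$ are chosen convergent. Put $g=Cx_r$ and $f^*=e^{-2\lambda}x_l^*B$. Their limits $g_0,f_0$ satisfy $f_0^*g_0=c$ and $|f_0^*\bar g_0|=\kappa$. The symbols $\alpha,\beta,\gamma,\tau$ denote $\alpha_n,\beta_n,\gamma_n,\tau_n$ evaluated at $\omega_1$. By Appendix A,
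$$\beta\sim n/\omega_0,\qquad \gamma\sim2\beta/\tau,\qquad \alpha\sim2\beta\tau_{n+2}(\omega_1)/\omega_0^2=o(\beta\tau).\tag{17}$$

Fix $\Omega>\omega_0$. For $0<\omega\le\Omega$, the modes of (3) are parametrized by $q\ne0$, since (6) gives
$$x=-2ie^{-i\omega}\Delta(i\omega)^{-1}Bq,\qquad p=e^{-i\omega}Cx-iq.$$
Separating the pole $x_rx_l^*/(s-\lambda)$ of $\Delta(s)^{-1}$ yields
$$x=ae^{2\lambda-i\omega}x_r+M_1(\omega)q,\qquad p=ag+M_2(\omega)q,\qquad a=\frac{-2if^*q}{i\omega-\lambda}.\tag{18}$$
The matrices $M_1,M_2$ and their first two derivatives are uniformly bounded on $[0,\Omega]$.

A mode is *resonant* if $a=1$ and $|q|\le n^{-3}$. Resonant modes are thus parametrized by a convex set:
$$\mathcal H=\{q:\ |q|\le n^{-3},\ 2\operatorname{Im}f^*q=\mu\},\qquad \omega(q)=\omega_1-2\operatorname{Re}f^*q.\tag{19}$$
We seek weights of the form $S=\beta Q-R$. Let $J(q)$ be the right side of (8) with $\omega=\omega(q)$ and $p=g+M_2(\omega(q))q$. It is defined on the whole ball $|q|\le n^{-3}$, and it is linear in $(R,Q)$.

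### 4.2 Reduction to the resonant modes

Let $\hat x=(A+A_d)^{-1}(x+B\zeta_0)$, so that $\frac d{dt}\hat x=x$ along (3). Given frequencies $\omega_*\to\omega_0$, put
$$Y=Ax+Bw+\omega_*^2\hat x.$$
On a mode of frequency $\omega>0$, $Y=i(\omega^2-\omega_*^2)x/\omega$. Let $\xi_\lambda$ be the value of $\xi$ at time $0$ on the solution $e^{\lambda t}x_r$ of (1).

**Lemma 5.** *Let $R$ and $Q$ converge to positive definite limits, and let $S=\beta Q-R$. Let $\mathcal N[\xi]$ be real quadratic forms with $0\le\mathcal N\le|x|^2+\frac12\|\zeta\|_R^2$. Assume that*

*(a) $2J+\mathcal N+\sqrt n|Y|^2<0$ on the resonant modes, and*

*(b) $(\alpha+\mathcal N[\xi_\lambda])/\mu\to\infty$.*

*Then LMI$(n)$ is feasible.*

The proof is in Appendix D. The terms $\mathcal N$ and $Y$ serve only to obtain (4a).

### 4.3 The feasibility threshold

At the scale $q=\tau\hat q/2$, relations (8), (17) and (A.2) give
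$$J(q)=\frac{\beta\tau}2\Big(J_\infty(\hat q)+o(1)(1+|\hat q|^2)\Big),\qquad J_\infty(\hat q)=-|\hat q|_R^2-2\operatorname{Re}g_0^*R\hat q-2\operatorname{Im}g_0^*Q\hat q,\tag{20}$$
uniformly on the ball, for fixed $R$ and $Q$.

**Lemma 6.**

*(i) $K$ is the maximum of $\operatorname{Re}(a_1c+a_2f_0^*\bar g_0)-c_2$ over the complex $a_1,a_2$ with $|a_1|+|a_2|\le1$ and $\operatorname{Re}a_1+|a_2|\le0$.*

*(ii) For each $K'>K$, there are $R,Q\succ0$ such that $J_\infty<0$ on the half-space $\operatorname{Im}f_0^*\hat q\ge K'$.*

*(iii) Let $\varsigma=\operatorname{sign}c_2$. The real-linear map $(R,Q)\mapsto(\varsigma R+iQ)g_0$ is onto $\mathbb C^{n_z}$. If $\Sigma_0$ is regular, it takes the value $if_0$ at some $R,Q\succ0$.*

The proof is in Appendix E.

**Lemma 7.** *If $\limsup\mu/\tau<K$, then LMI$(n)$ is infeasible.*

*Proof.* Take $(a_1,a_2)$ admissible in Lemma 6(i), with $|a_1|+|a_2|<1$ and with value $K'>\limsup\mu/\tau$. Let $\mathsf Tp=\frac\tau2(-p+i(a_1p+a_2\bar p))$. For $0\le\theta\le1$ and $|\omega-\omega_1|\le n^{-2}$, the contraction equation $q=\theta\mathsf T(g+M_2(\omega)q)$ has a unique solution. It is continuous in $(\theta,\omega)$ and equals $\theta(\mathsf Tg+O(\tau^2))$.

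The function $2\operatorname{Im}f^*q-\mu=\theta\tau(K'+o(1))-\mu$ is negative at $\theta=0$ and positive at $\theta=1$. The function $\omega-\omega(q)$ has opposite signs on the two other sides of the rectangle. By the Poincaré–Miranda theorem they vanish at a common point. This gives a resonant mode with $q=\theta\mathsf Tp$.

For any real vector $\mathbf v$, we have $\mathbf v^\top q=\sigma\,\mathbf v^\top p$ with $\sigma=\frac{\theta\tau}2(-1+is)$, for some $s$ such that $|s|\le|a_1|+|a_2|$ and $\operatorname{Re}s\le0$. Thus $\operatorname{Im}\sigma\le0$. By (17) and (A.2),
$$-2\beta_n(\omega)\operatorname{Re}\sigma-\gamma_n(\omega)|\sigma|^2\ge\frac{\theta\beta\tau}2\big(1-|s|^2+o(1)\big)\ge0 .$$
Also $\alpha_n>0$. Writing arbitrary $R,S\succ0$ as sums of matrices $\mathbf v\mathbf v^\top$ in (8), we get $\Pi\ge0$ on this mode. So (4b) fails. $\square$

**Lemma 8.** *If $\liminf\mu/\tau>K$, then LMI$(n)$ is feasible.*

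*Proof.* Fix $K<K'<K''<\liminf\mu/\tau$. By Theorem 1, we may replace $n$ by the least order with $\mu\ge K''\tau_n(\omega_1)$. This order still tends to infinity, since $\mu\to0$. Now $\mu<K''\tau_{n-1}(\omega_1)$, so $\sqrt n\,\mu\to0$.

Take $R,Q$ from Lemma 6(ii). On $\mathcal H$, we have $\operatorname{Im}f^*\hat q=\mu/\tau\ge K''$. It follows that $-J_\infty\gtrsim1+|\hat q|^2$ on $\mathcal H$. Indeed, this is clear outside a fixed ball in $\hat q$, and inside that ball $\operatorname{Im}f_0^*\hat q\ge K'$. By (20), $-J\gtrsim n|q|$ on $\mathcal H$.

Choose $\omega_*=\omega_1$ and $\mathcal N=\sqrt n\,\mu|x|^2$. By (19), $\mu+|\omega(q)-\omega_1|\lesssim|q|$ on $\mathcal H$. Hence $\mathcal N+\sqrt n|Y|^2\lesssim\sqrt n|q|$, which gives (a) in Lemma 5. Condition (b) holds because $\mathcal N[\xi_\lambda]/\mu=\sqrt n|x_r|^2$. $\square$

### 4.4 Exactness of the crossing test

**Lemma 9.** *The systems $\Sigma$ have crossings $(\omega_c,\phi)\to(\omega_0,\omega_0)$. For any such crossings, the associated mode can be normalized by $a=1$. With $\sigma=\tan(\phi-\omega_c)$, its parameter $q_c$ then satisfies*
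$$q_c=\sigma(g+o(1)),\qquad \sigma\sim\frac{\mu}{2c_2},\qquad \omega_c=\omega(q_c).$$

*Proof.* For real $\sigma$ in a fixed small interval around $0$, the equation $q=\sigma(g+M_2(\omega(q))q)$ has a continuous solution $q=\sigma g+O(\sigma^2)$, by contraction. Since $c_2\neq0$, the quantity $2\operatorname{Im}f^*q$ takes the value $\mu$ at some $\sigma\to0$. This gives a mode with $q=\sigma p$. By (6), it is a crossing with $\phi=\omega(q)+\arctan\sigma$.

Conversely, such a crossing gives a mode with $q=\sigma(ag+M_2q)$ and $\sigma\to0$. This forces $a\ne0$. With $a=1$, the assertions follow from (18). $\square$

We call these crossings *critical*. Lemma 9 does not involve $n$. Since $\alpha_n(\omega_0)>0$, (10) shows that critical crossings eventually fail the test of any fixed order.

**Lemma 10.** *If $\Sigma_0$ is regular and a critical crossing passes the test of order $n$, then LMI$(n)$ is feasible.*

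*Proof.* By Lemma 8 and passage to subsequences, we may assume $\limsup\mu/\tau\le K=|c_2|-c_2$. Then $\sigma=O(\tau)$ and $q_c\in\mathcal H$. Let $\chi>0$ be given by (10) at this crossing.

If $c_2>0$, then $\sigma/\tau\to0$. If $c_2<0$, then $\sigma<0$ and $|\sigma|\le(1+o(1))\tau$, while $\chi>0$ gives $|\sigma|\ge(1-o(1))\tau$. In both cases, $(\beta+\gamma\sigma)/\beta\to\varsigma$.

*Choice of the weights.* Take gradients for the inner product $\operatorname{Re}q_1^*q_2$. By (A.2), the dependence of $\omega$ and $p$ on $q$ contributes $O(n^2\tau)(|R|+|Q|)$ to $\nabla J(q_c)$. Therefore
$$-\frac1{2\beta}\nabla J(q_c)=(\varsigma R+iQ)g_0+o(1)(|R|+|Q|).$$
The left side is linear in $(R,Q)$, and its limit is onto. By Lemma 6(iii), it equals $if$ for some $(R,Q)$ converging to a positive definite pair. The vector $if$ is normal to the hyperplane in (19). So $q_c$ is a stationary point of $J$ on $\mathcal H$.

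By (A.2) again, the Hessian of $J$ is $-2\gamma(R+o(1))$ on the whole ball $|q|\le n^{-3}$. Also $J(q_c)=-\chi|p|_R^2$. Hence
$$-J(q)\gtrsim\chi+\gamma|q-q_c|^2\qquad(q\in\mathcal H).\tag{21}$$
Choose $\omega_*=\omega_c$. Then $\sqrt n|Y|^2\lesssim\sqrt n|q-q_c|^2$, which is negligible in (21). It remains to choose $\mathcal N$ in Lemma 5. Below, $\varepsilon>0$ is a small constant.

*Case $c_2>0$.* Take $\mathcal N=\varepsilon\chi|x|^2$, and note that $\chi\to0$. Then (21) gives (a). Condition (b) follows from $\alpha+\chi\gtrsim\beta\sigma\gtrsim n\mu$.

*Case $c_2<0$.* By (6) and (7), the crossing mode satisfies $\zeta_{n-1}=\vartheta z$, where
$$\vartheta=2i^{n-1}e^{-i\omega_c}\,\frac{j_{n-1}(\omega_c)-\sigma y_{n-1}(\omega_c)}{1+i\sigma}.$$
By (A.1), $y_{n-1}^2\asymp1/\tau$ and $j_{n-1}^2\asymp\tau/n^2$, so $|\vartheta|^2\asymp\tau$. Define the real linear function
$$Z=\zeta_{n-1}-C\big((\operatorname{Re}\vartheta)\,x-\omega_c(\operatorname{Im}\vartheta)\,\hat x\big),$$
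and take $\mathcal N=\varepsilon n|Z|^2$. As a form, $n|Z|^2\lesssim|x|^2+\|\zeta\|^2$, so $\mathcal N$ is admissible.

On resonant modes, $Z$ vanishes at $q_c$, and its derivative in $q$ is $O(\tau^{-1/2})$ by (7). Thus $n|Z|^2\lesssim\gamma|q-q_c|^2$, and (21) gives (a). On $\xi_\lambda$, we have $\hat x=x_r/\lambda$, and $\zeta_{n-1}=O(\sqrt\tau/n)$ by (A.3). So $Z=-\vartheta(g+o(1))$ there, and $\mathcal N[\xi_\lambda]\gtrsim n\tau\gtrsim n\mu$. This gives (b). $\square$

### 4.5 Minimal order

**Theorem 3.** *Let $\Sigma_0$ be critical, let $K$ be given by (16), and let $\varepsilon>0$. There is a neighbourhood of $\Sigma_0$ in which every GES system, with rightmost roots $-\mu\pm i\omega_1$, has the following properties.*

*(i) For every $n\ge1$, LMI$(n)$ is feasible if $\mu\ge(K+\varepsilon)\tau_n(\omega_1h/2)$, and infeasible if $\mu\le(K-\varepsilon)\tau_n(\omega_1h/2)$.*

*(ii) $N_c\le N_{\min}\le N_c+3$.*

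*(iii) If $\Sigma_0$ is regular, then $N_{\min}=N_c$.*

*Proof.* Suppose that an assertion fails along a sequence $\Sigma\to\Sigma_0$. Time scaling multiplies the roots, $c$, $\kappa$ and $K$ by $h/2$, so we may take $h=2$.

(i) If $n$ is bounded along a subsequence, the first hypothesis cannot hold, because $\mu\to0$. Moreover LMI$(n)$ is then infeasible, because a critical crossing fails the test. If $n\to\infty$, Lemmas 7 and 8 apply.

(ii) Take $n=N_c$, which tends to infinity. If $\mu/\tau\to\infty$ along a subsequence, Lemma 8 applies at order $n$. Otherwise $\sigma=O(\tau)$, and $\chi>0$ gives $\alpha\lesssim\beta|\sigma|$. By (17) and Lemma 9, $\mu\gtrsim\tau_{n+2}(\omega_1)$. Hence $\mu/\tau_{n+3}(\omega_1)\to\infty$, and Lemma 8 applies at order $n+3$. The lower bound is Proposition 1.

(iii) Apply Lemma 10 with $n=N_c$, and Proposition 1. $\square$

**Remark 1.** Let $0<\varepsilon<K$. Then (i) gives $N_{\min}=\min\{n:\mu>K\tau_n\}$, with or without regularity, unless some ratio $\mu/\tau_n$ lies within $\varepsilon$ of $K$.

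**Remark 2.** If (15) is strictly reversed, then $K>|c_2|-c_2$. When $\mu/\tau$ has a limit strictly between these two numbers, the critical crossing passes the test by Lemma 9, yet the LMI is infeasible by Lemma 7. So (15) is the exact condition for Lemma 10, apart from the case of equality.

**Corollary 1.** *Fix $A,B,C$, let the system be critical at $h=h_0$, and put $\nu_0=\omega_0h_0/2$. Let $\delta_n$ be the distance from $h_0$ to the set of delays for which LMI$(n)$ is feasible. As $n\to\infty$,*
$$\frac{\delta_n}{h_0}\sim\frac{\nu_0^{2n}}{((2n+1)!!)^2}\quad\text{if the system is regular and }c_2>0,$$
$$\frac{\delta_n}{h_0}\sim\frac{K}{2|c_2|}\,\frac{\nu_0^{2n-2}}{((2n-3)!!)^2}\quad\text{if }K>0.$$

*Proof.* Near $h_0$, the system is GES on one side only, where $\mu\sim\omega_0|c_2||h-h_0|$. For $h-h_0=O(\tau_n(\nu_0))$, all the functions involved may be evaluated at $\nu_0$, by (A.2) and (16). The second formula then follows from Theorem 3(i).

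In the first case, $(\omega_0,\nu_0)$ is a crossing for every $h$. After time scaling it is critical, with $\sigma=\tan(\nu_0(h_0-h)/h_0)>0$. By Proposition 1 and Lemma 10, feasibility is equivalent to (10). The positive root of the quadratic in (10) is asymptotic to $\alpha_n/(2\beta_n)\sim\tau_{n+2}(\nu_0)/\nu_0^2$. $\square$

The corollary covers every critical delay except those with $c_2>0$ and equality in (15). It shows that the two ends of a stability interval behave differently. For the same $\nu_0$, the relative gap at a regular lower end is about $16n^4/\nu_0^2$ times the gap at a regular upper end.

The other simple way of losing stability does not make the order grow.

**Proposition 2.** *Suppose that $\Sigma_0$ has no root in the closed right half-plane, except possibly a simple root at $0$. Then $N_{\min}$ is bounded on the GES systems near $\Sigma_0$.*

The proof is in Appendix D. A finite covering argument, with Theorems 1 and 3 and Propositions 1 and 2, gives a global statement.

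**Corollary 2.** *Consider a compact set of systems, each of which is regular, or is as in Proposition 2, or has a root with positive real part. There is $n_0$ such that, on this set and for all $n\ge n_0$, LMI$(n)$ is feasible if and only if the system is GES and all its crossings pass the test of order $n$.*

## 5 Numerical results

The first two examples come from [4]. The other two are standard benchmarks [11].

**Example 1.** $A=1$ and $A_d=-2$.

**Example 2.** $A=0$ and $A_d=\begin{bmatrix}-1&0.2\\-0.1&0\end{bmatrix}$, which has real eigenvalues.

**Example 3.** $A=\begin{bmatrix}-2&0\\0&-0.9\end{bmatrix}$ and $A_d=\begin{bmatrix}-1&0\\-1&-1\end{bmatrix}$.

**Example 4.** $\ddot x-0.1\dot x+2x=x(t-h)$.

Theorem 2 applies to Examples 1–3. For $0<\nu<\phi<\pi/2$, the ratios $r_{k+1}/r_k$, $k\ge0$, are positive by (9) and decrease with $\nu$ by induction. So $\Theta_n$ decreases, and the supremum of the certified delays solves $\Theta_n(\omega h/2,\phi)=1$ at the limiting crossing. The table lists these solutions. No semidefinite program was solved.

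| | $n=1$ | $n=2$ | $n=3$ | Stability limit |
|---|---|---|---|---|
| Example 1 | 0.5774 | 0.6043 | 0.6046 | 0.6046 |
| Example 2 | 1.4437 | 1.6001 | 1.6035 | 1.6035 |
| Example 3 | 4.4721 | 6.0593 | 6.1689 | 6.1726 |

After truncation, the first two rows reproduce the five values computed by LMI in [4, Table 1]. That table gives no value for Example 2 at $n=1$, although Theorem 2 shows feasibility for $h<1.443$. The estimates in [4, Table 2] are $10^8$ for Example 1 at $h=0.5$ and $10^7$ for Example 2 at $h=1$. In both cases $N_{\min}=1$.

Example 4 is not triangular. It is GES for $h$ between about $0.1002$ and $1.7179$. Here $1/c=h+D'(i\omega_0)/D(i\omega_0)$, with $D(s)=s^2-0.1s+2$. At the upper end, $1/c\approx1.219-3.421i$. This point is regular, so $N_{\min}=N_c$ nearby. At the lower end, $1/c\approx-0.200+1.985i$. This point is not regular, and Corollary 1 applies with $K/(2|c_2|)\approx1.0025$.

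## 6 Conclusions

The crossing order is a lower bound for the minimal order of the Bessel–Legendre LMI. It is the exact value for real triangular systems and near regular points of the stability boundary. Near the other critical points, it is off by at most three, and the feasibility threshold is known asymptotically with its constant.

Boundary points with several imaginary pairs, multiple roots or $c_2=0$ are not covered. Explicit neighbourhoods in Theorem 3, and the exact order of non-triangular systems far from the boundary, remain open.

## Appendix A. Spherical Bessel functions

The basic facts are in [1, Section 10.1]. Both $j_k(\omega)$ and $y_k(\omega)$ obey (2) with $\nu=\omega$, and
$$\omega j_{-1}=-\omega y_0=\cos\omega,\qquad \omega j_0=\omega y_{-1}=\sin\omega.$$
Moreover $\sum_{k\ge0}(2k+1)j_k^2=1$. For $\omega>0$, this gives $|j_k|\le1$ and $\alpha_n=\sum_{k\ge n}(2k+1)j_k^2>0$. The first positive zeros of Bessel functions increase with the order [7, §10.21(iv)], so $j_k>0>y_k$ on $(0,\pi/2)$ for $k\ge0$.

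The power series give, uniformly on bounded subsets of $\mathbb C\setminus\{0\}$ as $k\to\infty$,
$$j_k(\omega)=\frac{\omega^k}{(2k+1)!!}\big(1+O(1/k)\big),\qquad y_k(\omega)=-\frac{(2k-1)!!}{\omega^{k+1}}\big(1+O(1/k)\big).\tag{A.1}$$
On a complex neighbourhood of $\omega_0$, it follows that $\alpha_n\sim(2n+1)j_n^2$, $\beta_n\sim n/\omega$ and $\gamma_n\sim(2n-1)y_{n-1}^2$. This gives (17).

Let $F$ be one of $\alpha_n,\beta_n,\gamma_n,j_{n-1},y_{n-1}$. These asymptotics and Cauchy's estimate on discs of radius $1/n$ give
$$F(\omega)\sim F(\omega_1),\qquad F^{(l)}(\omega)=O\big(n^l|F(\omega_1)|\big)\qquad(l=1,2,\ |\omega-\omega_1|\le n^{-2}).\tag{A.2}$$
Finally, by [1, 10.1.14], the moments of $\theta\mapsto e^{\lambda\theta}g$ on $[-2,0]$ are
$$\zeta_k=2i^ke^{-\lambda}j_k(-i\lambda)\,g.\tag{A.3}$$

## Appendix B. Proof of Lemma 3

By (5) and (13),
$$\dot W_k=u\zeta_{-1}d_{-1}-v\zeta_0d_0+d_{-1}d_0-d_{n-1}d_n-\omega_0^2(\zeta_{-1}\zeta_0-\zeta_{k-1}\zeta_k).$$
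The stated formula follows from $(d_{-1}-v\zeta_0)(d_0+u\zeta_{-1})=-E^2$ and $uv=\omega_0^2$.

For positivity, let $P_j$ be the Legendre polynomials on $[-1,1]$, and take all integrals over this interval. Let $\psi$ be the polynomial of degree at most $n$ with $\int P_j\psi'=\zeta_j$ for $0\le j<n$ and $\psi(1)+\psi(-1)=\zeta_{-1}$. The map $\xi\mapsto\psi$ is injective, $\psi(1)-\psi(-1)=\zeta_0$, and $\int\psi'^2=\|\zeta\|^2$. Integration by parts gives $(2j+1)\int P_j\psi=\zeta_{j-1}-\zeta_{j+1}$ for $0\le j\le n-2$. By Bessel's inequality,
$$W_k\ge\frac u2\zeta_{-1}^2-\frac v2\zeta_0^2+\int(\psi'^2-\omega_0^2\psi^2).$$
Write
$$\psi(\theta)=\zeta_{-1}\frac{\cos\omega_0\theta}{2\cos\omega_0}+\zeta_0\frac{\sin\omega_0\theta}{2\sin\omega_0}+\psi_1(\theta),\qquad\psi_1(\pm1)=0.$$
The cross terms with $\psi_1$ vanish on integrating by parts. Wirtinger's inequality gives $\int\psi_1'^2\ge\frac{\pi^2}4\int\psi_1^2$. Since $u=\omega_0\tan\phi$ and $v=\omega_0\cot\phi$, we obtain
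$$W_k\ge\frac{\omega_0}2(\tan\phi-\tan\omega_0)\zeta_{-1}^2+\frac{\omega_0}2(\cot\omega_0-\cot\phi)\zeta_0^2+\Big(\frac{\pi^2}4-\omega_0^2\Big)\int\psi_1^2 .$$
The three coefficients are positive, because $0<\omega_0<\phi<\pi/2$. $\square$

## Appendix C. Proof of Lemma 4

By (9), (11) and Appendix A, $r_j>0$ for all $j\ge-1$.

*An auxiliary system.* Let
$$\eta=(\zeta_{-1}+\zeta_0,\ \zeta_{-1}-\zeta_1,\ \dots,\ \zeta_{k-2}-\zeta_k)\in\mathbb R^{k+1}.$$
The map $(\zeta_{-1},\dots,\zeta_k)\mapsto(\eta,\zeta_k)$ is bijective. By (5) and (12),
$$\dot\eta=\big(v\zeta_0-u\zeta_{-1},\ \zeta_0,\ 3\zeta_1,\ \dots,\ (2k-1)\zeta_{k-1}\big)=:F_1\eta+F_2\zeta_k.\tag{C.1}$$
We regard $\zeta_k$ as the input and $x=(v\zeta_0-u\zeta_{-1})/2$ as an output.

*The matrix $F_1$ is Hurwitz.* A solution of (C.1) with $\zeta_k\equiv0$ solves (3) at order $k+1$, with $w=x-\dot\zeta_0$ and $d_k=0$. Lemma 3 at that order gives $\dot W_k=-E^2$. So $E=0$ on any eigenvector whose eigenvalue $s$ has $\operatorname{Re}s\ge0$. This means $s\zeta_0=-u\zeta_{-1}$ and $s\zeta_{-1}=v\zeta_0$.

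If $\zeta_{-1}=\zeta_0=0$, the relations $s(\zeta_{j-1}-\zeta_{j+1})=(2j+1)\zeta_j$ make all $\zeta_j$ vanish, which is impossible. Otherwise $s=\pm i\omega_0$, and we may take the plus sign. Then $(\zeta_j)$ is a nonzero multiple of $(i^jr_j)$. This contradicts $\zeta_k=0$.

*The modes.* Let $\omega>0$, $T=1/\omega$ and $T_0=1/\omega_0$. Define polynomials $G_j(T)$ and $H_j(T)$ by the recurrence (2) with $\nu=1/T$, starting from $(G_{-1},G_0)=(1,uT)$ and $(H_{-1},H_0)=(vT,1)$. The modes of (C.1) of frequency $\omega$ are the multiples of $\zeta_j=i^j(H_j-iG_j)$. For this mode,
$$x=\frac{u+v}2,\qquad \operatorname{Re}\bar\zeta_{k-1}\zeta_k=\omega_0^2(T^2-T_0^2),\qquad |\zeta_k|^2=G_k^2+H_k^2=:\Gamma(T^2).$$
The second identity is checked at $k=0$, and the recurrence shows that its left side does not depend on $k$. The function $\Gamma$ is a polynomial, since $G_k$ and $H_k$ are each even or odd. At $T_0$ we have $G_j=r_j/\cos\phi$ and $H_j=r_j/\sin\phi$. Hence $\Gamma(T_0^2)=4r_k^2x^2/\omega_0^2$.

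*A tangent inequality.* Apart from the constant $H_0$, both $G_k$ and $H_k$ have the form $\det(TD-\Lambda)$. Here $\Lambda$ has ones next to the diagonal and zeros elsewhere, and $D$ is $\operatorname{diag}(u,1,3,\dots,2k-1)$ or $\operatorname{diag}(1-v,3,\dots,2k-1)$, respectively. The leading principal minors of $T_0D-\Lambda$ are positive multiples of the $r_j$. So $T_0D-\Lambda\succ0$, and $D\succ0$. The zeros of $G_k$ and $H_k$ are therefore real and less than $T_0$. By parity, they lie in $(-T_0,T_0)$.

As a polynomial in $T^2$, each of $G_k^2$ and $H_k^2$ is nonnegative on $[0,\infty)$ and has all its zeros in $[0,T_0^2)$. If it is not constant, it is convex and strictly increasing to the right of its largest zero, so it lies above its tangent at $T_0^2$ there. To the left of that zero, the tangent is negative. Thus
$$\Gamma(T^2)\ge\Gamma(T_0^2)+\Gamma'(T_0^2)(T^2-T_0^2)$$
for all real $T$, and $\Gamma'(T_0^2)>0$.

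With $\rho_k=\Gamma'(T_0^2)/\omega_0^4$, we have shown that
$$|\zeta_k|^2-\frac{4r_k^2}{\omega_0^2}|x|^2-\rho_k\omega_0^2\operatorname{Re}\bar\zeta_{k-1}\zeta_k\ge0$$
on all modes with $\omega>0$. As $F_1$ is Hurwitz, this extends by continuity to $\omega=0$ and to $\eta=0$. Adding $\varepsilon|\zeta_k|^2$ makes it strict. Lemma 1 then provides a form $U_k$ in $\eta$ with the required derivative. For zero input, $\dot U_k\le0$ and $\eta\to0$, so $U_k\ge0$. $\square$

## Appendix D. Proofs of Lemma 5 and Proposition 2

### D.1 Inequality (4b) in Lemma 5

Let $\mathcal F=\Pi+\mathcal N+\sqrt n|Y|^2$. Since $S/n$ has a positive definite limit, there is a constant $L$ such that
$$\mathcal F\le Ln\big(|x|^2+|\zeta_0|^2\big)-\frac nL|w|^2-\frac12\|\zeta\|_R^2.\tag{D.1}$$
In particular $\mathcal F[0,w]<0$ for $w\ne0$. We now check the modes.

For large $\omega$, a mode satisfies $|x|+|\zeta_0|\lesssim|w|/\omega$. So $\mathcal F<0$ for $\omega\ge\Omega$, with a suitable fixed $\Omega$.

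At $\omega=0$, the equations $\dot x=0$ and $d_0=d_1=0$ give $x=0$ and $w=\zeta_0=0$, because $A+A_d$ is invertible. So $\mathcal F<0$.

For $0<\omega\le\Omega$, (18) gives $|x|+|p|\lesssim|a|+|q|$. Using (7) for $\zeta_0$ and $\zeta_{n-1}$, we get, with another constant $L$,
$$\mathcal F\le Ln\Big(|a|^2+\frac{|q|^2}{\omega^2}\Big)-\frac nL\,y_{n-1}(\omega)^2|q|^2.\tag{D.2}$$
By (A.1), $\omega^2y_{n-1}(\omega)^2\gtrsim((2n-3)!!)^2/\Omega^{2n-2}$, which exceeds every power of $n$. So $\mathcal F<0$ when $|a|\le n^3|q|$. The remaining modes are multiples of resonant modes, and (a) applies to them.

Lemma 1 now gives $P$ such that $\Phi_n^-+\mathcal N+\sqrt n|Y|^2$ is negative definite. This implies (4b).

### D.2 Inequality (4a) in Lemma 5

Suppose that, along a subsequence, $\Phi_n^+[\xi^0]\le0$ for some $\xi^0=(x^0,\zeta^0)$ with $|x^0|^2+\|\zeta^0\|^2=1$. On $[-2,0)$, let $z$ be the polynomial of degree less than $n$ with moments $\zeta^0$. For $t\ge0$, solve $\dot x=Ax+Bw$ with $x(0)=x^0$, $z=Cx$ and $w(t)=z(t-2)$. Then $\int_0^2|w|^2=\|\zeta^0\|^2$. Put
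$$\mathcal V(t)=\xi^\top P\xi+\int_{-2}^0|z(t+\theta)|^2_{S+(\theta+2)R}\,d\theta .$$
We have $\mathcal V(t)\to0$ as $t\to\infty$, and
$$\mathcal V(0)\le\Phi_n^+[\xi^0]+2\|\zeta^0\|_R^2,\qquad \dot{\mathcal V}=\Phi_n^-[\xi,w]-\Big(\int_{-2}^0|z(t+\theta)|_R^2\,d\theta-\|\zeta\|_R^2\Big).\tag{D.3}$$
Let $\zeta_n$ be the next Legendre moment, and $\mathcal D=\mathcal N+\frac{2n+1}2|\zeta_n|_R^2$. Bessel's inequality and (D.3) give
$$\int_0^\infty\big(\mathcal D+\sqrt n|Y|^2\big)dt\lesssim1.\tag{D.4}$$

The roots other than $\lambda,\bar\lambda$ lie in a fixed half-plane $\operatorname{Re}s\le-2\delta$, with $0<\delta<1$. On the line $\operatorname{Re}s=-\delta$, we have $\Delta(s)^{-1}-(s+1)^{-1}I=O(|s|^{-2})$ uniformly. Shifting the Laplace inversion contour of the fundamental matrix to this line, and using variation of constants [12], gives
$$x(t)=\operatorname{Re}(a_0e^{\lambda t}x_r)+O(e^{-\delta t})\qquad(t\ge0),$$
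with $a_0=O(1)$.

For $t\ge2$, $\mathcal D$ is a nonnegative quadratic form of the segment of $x$ on $[t-2,t]$, uniformly bounded for the supremum norm. By (D.4) and Minkowski's inequality, its integral over $[2,\infty)$ along $\operatorname{Re}(a_0e^{\lambda t}x_r)$ is $O(1)$. Let $\mathcal D_\lambda$ be its value on the complex segment $e^{\lambda\theta}x_r$. Separating the mean and the oscillating parts, that integral is at least
$$\frac14|a_0|^2\,\mathcal D_\lambda\,e^{-4\mu}\Big(\frac1\mu-\frac1{|\lambda|}\Big).$$
By (A.1), (A.3) and $|\lambda|\ge\omega_1$, we have $\mathcal D_\lambda\gtrsim\alpha+\mathcal N[\xi_\lambda]$. So (b) gives $a_0\to0$.

Let $\mathcal E=(|x|^2+\omega_*^2|\hat x|^2)^{1/2}$. Since $\frac d{dt}\hat x=x$ and $\dot x=Y-\omega_*^2\hat x$, we have $|\dot{\mathcal E}|\le|Y|$. By (D.4), $Y\to0$ in $L^2(0,\infty)$. For each fixed $T\ge2$,
$$\sup_{[0,2]}\mathcal E\le\mathcal E(T)+o(1)\lesssim e^{-\delta T}+o(1).$$
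As $T$ is arbitrary, $x$ and $\hat x$ tend to zero uniformly on $[0,2]$. Then $Bw=Y-Ax-\omega_*^2\hat x\to0$ in $L^2(0,2)$. The limit of $B$ has full column rank, so $\|\zeta^0\|\to0$. Together with $x^0\to0$, this contradicts the normalization. $\square$

### D.3 Proof of Proposition 2

It suffices to prove feasibility along any sequence of GES systems tending to $\Sigma_0$, with $n\to\infty$. Take $R=I$, $S=nI$ and $\mathcal F=\Pi+3|w|^2$. Then (D.1) holds. A root tending to $0$ is simple and real, so $|\Delta(i\omega)^{-1}|\lesssim1/\omega$ on $(0,\Omega]$. Hence (D.2) holds without the term $|a|^2$.

As in D.1, some $P$ makes $\Phi_n^-+3|w|^2$ negative definite. For $\xi^0\ne0$, (D.3) then gives
$$\Phi_n^+[\xi^0]+2\|\zeta^0\|^2\ge\mathcal V(0)>3\int_0^2|w|^2=3\|\zeta^0\|^2,$$
which proves (4a). $\square$

## Appendix E. Proof of Lemma 6

We drop the index of $g_0$ and $f_0$, and $\mathbf v$ denotes a real vector. We use the following fact twice.

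(∗) Suppose that $\mathbf v^\top\eta=0$ whenever $\mathbf v^\top g=0$. Then $\eta=a_1g+a_2\bar g$, where we take $a_2=0$ if $g$ and $\bar g$ are proportional. With this choice, the ratios $\mathbf v^\top\eta/\mathbf v^\top g$ fill the circle of centre $a_1$ and radius $|a_2|$.

Indeed, the real and imaginary parts of $\eta$ lie in the span of those of $g$. If $g$ and $\bar g$ are independent, then $\mathbf v^\top g$ takes every complex value.

### E.1 Item (i)

After optimizing the phase of $a_2$, we must maximize $\operatorname{Re}(a_1c)+\kappa\rho$ over
$$|a_1|+\rho\le1,\qquad\operatorname{Re}a_1+\rho\le0,\qquad\rho\ge0.$$
This set is a circular cone cut by two planes, and it does not contain the apex. Its extreme points therefore lie on two curves.

The first is the half-circle $\rho=0$, $|a_1|=1$, $\operatorname{Re}a_1\le0$. The maximum there is $|c|$ if $c_1\le0$, and $|c_2|$ otherwise. The second is the parabola $\rho=-\operatorname{Re}a_1=(1-s^2)/2$, $\operatorname{Im}a_1=s$, $|s|\le1$. There the objective is $-c_2s+(\kappa-c_1)(1-s^2)/2$.

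Let $\Psi(s)=(s^2+c_2^2)/(2s)$, which increases for $s\ge|c_2|$. The two maxima are $\Psi(\max(|c_2|,|c|-c_1))$ and $\Psi(\max(|c_2|,\kappa-c_1))$. The larger one is $\Psi(m)$, and $\Psi(m)-c_2=K$.

### E.2 Item (ii)

Write $\hat q=-g+i\eta$. Then $\operatorname{Im}f^*\hat q=\operatorname{Re}f^*\eta-c_2$, and $J_\infty=\operatorname{tr}(RE_1+QE_2)$ with
$$E_1=\operatorname{Re}(gg^*-\eta\eta^*),\qquad E_2=-\operatorname{Re}(g\eta^*+\eta g^*).$$
Let $\mathcal C$ be the set of symmetric pairs $(X_1,X_2)$ with $X_1\preceq E_1$ and $X_2\preceq E_2$ for some $\hat q$ in the half-space. It is convex, because $E_1$ is concave and $E_2$ is linear in $\eta$. It is closed, because a lower bound on $\operatorname{tr}X_1$ bounds $\eta$.

Suppose that $0\in\mathcal C$. Then $|\mathbf v^\top\eta|\le|\mathbf v^\top g|$ and $\operatorname{Re}(\mathbf v^\top\eta\,\overline{\mathbf v^\top g})\le0$ for all $\mathbf v$. By (∗), $\eta=a_1g+a_2\bar g$ with $(a_1,a_2)$ admissible in (i). This gives $\operatorname{Im}f^*\hat q\le K$, a contradiction.

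Strict separation now gives $(R,Q)$ with $\operatorname{tr}(RX_1+QX_2)\le-1$ on $\mathcal C$. Necessarily $R,Q\succeq0$. Adding $\varepsilon I$ to both increases $J_\infty$ by at most $2\varepsilon|g|^2$, so they can be taken positive definite.

### E.3 Item (iii)

The matrix $\varsigma R+iQ$ is an arbitrary complex symmetric matrix, and such a matrix can map $g\ne0$ to any vector. So the map is onto.

Replacing $(f,g)$ by $(\bar f,\bar g)$ reduces the case $c_2<0$ to the case $c_2>0$. Then (15) gives $c_1,c_2>0$ and $\kappa<c_1+c_2$. The set $\{(R+iQ)g:R,Q\succ0\}$ is a convex cone. If it misses $if$, there is $\eta\ne0$ with
$$\operatorname{Re}\eta^*(R+iQ)g\ge0\ge\operatorname{Re}\eta^*(if)\qquad\text{for all }R,Q\succeq0.$$
Taking rank-one weights shows that $\mathbf v^\top\eta\,\overline{\mathbf v^\top g}$ lies in the closed first quadrant for all $\mathbf v$.

If $\mathbf v^\top g=0$, apply this to $\mathbf v_1+s\mathbf v$, with $s\in\mathbb R$ and $\mathbf v_1^\top g\neq0$. The quadrant contains no line, so $\mathbf v^\top\eta=0$. By (∗), $\eta=a_1g+a_2\bar g$ with $\operatorname{Re}a_1\ge|a_2|$, $\operatorname{Im}a_1\ge|a_2|$ and $a_1\ne0$. Hence
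$$\operatorname{Re}\eta^*(if)=\operatorname{Im}f^*\eta\ge c_2\operatorname{Re}a_1+c_1\operatorname{Im}a_1-\kappa|a_2|>0,$$
a contradiction. $\square$
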